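# Tight Bound on Johnson's Algorithm with Several Fixed Variable Orders

Claude

*Autonomous unpublished manuscript*

Johnson's algorithm for weighted Maximum Satisfiability has performance ratio 2/3, and it does better when the variables are taken in random order. We determine, up to a constant factor, what is gained by running it in $N$ orders fixed in advance and keeping the best assignment. For instances on $n$ variables, the best choice of orders gives ratio $2/3+\Theta(n^{-1/(N-1)})$, uniformly for all $n,N\ge2$. Thus a constant improvement on 2/3 needs $\Omega(\log n)$ runs, and this remains true if each run uses its own simple nonuniform distribution. With $O(\log n)$ orders, every fixed ratio below $\sqrt2/2$ is attainable. We also find, for every $k$, the exact fraction of the total weight that a single run guarantees on $k$-satisfiable instances.

## 1. INTRODUCTION

In the Maximum Satisfiability problem (MAX-SAT) we are given weighted clauses and seek an assignment that satisfies as much weight as possible. The oldest approximation algorithms for this NP-hard problem are due to Johnson [7]. The one that bears his name visits the variables one at a time and is the derandomization of a uniformly random assignment [14].

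Johnson proved a performance ratio of 1/2. Chen, Friesen, and Zheng [3] showed that the true ratio is 2/3, and Engebretsen [5] shortened their proof. Two possible improvements are discussed in [3]. The first is to bias the distribution according to the unit clauses, which is shown there not to help. The second comes from the observation that the standard bad instance is solved optimally once its variables are reordered.

Later work confirmed that the order matters. Costello, Shapira, and Tetali [4] proved that a uniformly random order gives expected ratio $2/3+c$ for a small constant $c>0$. Poloczek and Schnitger [11] proved that this ratio is at most $2\sqrt{15}-7<3/4$. Other greedy rules reach 3/4 by using random decisions [11], two passes [12], or $2n$ partial solutions maintained along one common order [10]. These results do not say whether Johnson's own rule can be improved by trying two orders, or a thousand.

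We answer this question for every number of orders. Fix $N$ orders of $n$ variables, run Johnson's Algorithm in each, and keep the best result. Let $\rho(n,N)$ be the performance ratio for the best choice of orders. We prove that for all $n,N\ge2$,

$$\frac23+\frac1{144}\,n^{-1/(N-1)}\ \le\ \rho(n,N)\ \le\ \frac23+\frac23\,n^{-1/(N-1)}.$$

The bound and its proof have several consequences:

- For any $o(\log n)$ orders, there is one satisfiable instance, with at most two literals per clause, on which every run satisfies only a $2/3+o(1)$ fraction of the weight.

- The improvement in [4] needs very little randomness. To beat 2/3 by a small constant with an order drawn independently of the clauses, $\log_2\log_2n\pm O(1)$ random bits are necessary and sufficient.

- Every fixed ratio below $\sqrt2/2\approx0.707$ is attained by $O(\log n)$ fixed orders. This exceeds the guarantee proved in [4] for a fully random order.

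The difficulty on the negative side is that one instance must mislead all runs at once. The natural approach looks for variables on which all the orders are monotone, but the Erdős–Szekeres theorem supplies them only for about $\log\log n$ orders. The difficulty on the positive side is that different runs may make unrelated decisions. We reduce both sides to the question of how far apart $n$ points can be placed in a convex body of dimension $N-1$. This is the source of the exponent.

Small families of orders have been studied for stopping problems. Kesselheim, Kleinberg, and Niazadeh [8] showed that the secretary problem needs arrival orders of entropy $\Theta(\log\log n)$ for a constant success probability. Closest to our work, Arsenis, Drosis, and Kleinberg [1] found a logarithmic threshold on the number of orders for threshold prophet inequalities. Their negative result uses a convexity argument to find one element that is nearly a weighted median in every order. Our Lemma 4.1 is in the same spirit, but it must provide one symmetric weighting of the pairs that serves all elements together.

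We also extend two other results of [3]. First, combining several orders with several simple nonuniform distributions still leaves the ratio at most $2/3+o(1)$ when there are $o(\log n)$ runs. Second, on $k$-satisfiable instances a single run guarantees exactly the fraction $(2^k-1)/(3\cdot2^{k-1}-1)$ of the total weight. The cases $k=1$ and $k=2$ are the bounds 1/2 of [7] and 3/5 of [3].

Section 2 fixes the notation. Section 3 proves the lemma that controls several runs simultaneously. Section 4 contains the tight bound and its extensions. The $k$-satisfiable instances are treated in the Appendix.

## 2. PRELIMINARY

An *instance* $\phi$ on $x_1,\dots,x_n$ is a nonempty list of nonempty clauses $C$ with positive weights $\mathrm{wt}(C)$. No clause mentions a variable twice, and a variable need not occur at all. We write $\mathrm{wt}_{\rm tot}(\phi)$ for the total weight and $\mathrm{wt}_{\rm opt}(\phi)$ for the largest weight satisfied by an assignment. The instance is *$k$-satisfiable* if every set of at most $k$ of its clauses is satisfiable.

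While an assignment is being built, a clause is *open* if none of its literals is yet true. An open clause $C$ with $j$ unassigned literals has *measure* $\mathrm{wt}(C)/2^j$. For an unassigned literal $\ell$, let $M(\ell)$ be the total measure of the open clauses containing $\ell$. A clause that is still open at the end is *killed*. The algorithm is given in Fig. 1.

> **Johnson's Algorithm in the order $\pi$.**
>
> **for** each variable $x$, in the order $\pi$, **do**
>
> &emsp;**if** $M(x)\ge M(\bar x)$ **then** $x=\text{TRUE}$ **else** $x=\text{FALSE}$;
>
> &emsp;update the open clauses and their measures.

FIG. 1. One run of Johnson's Algorithm.

Let $J(\phi,\pi)$ be the weight satisfied by this run. We study

$$\rho(n,N)=\max_{\pi_1,\dots,\pi_N}\ \inf_\phi\ \max_{1\le i\le N}\frac{J(\phi,\pi_i)}{\mathrm{wt}_{\rm opt}(\phi)},$$

where $\phi$ ranges over all instances on $x_1,\dots,x_n$.

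The standard bad instance [3, 14] consists of $(x_1\vee x_2)$, $(x_1\vee x_3)$, and $(\bar x_1)$. Reversing the order solves it optimally. Now consider the following clauses, each of weight 1:

$$(x_t\vee\bar x_{t+1}),\ (\bar x_t\vee x_{t+1})\quad(1\le t<n),\qquad(\bar x_t)\quad(1<t<n).$$

In both the forward and the reverse order, every comparison is a tie. Both runs therefore set all variables TRUE and satisfy $2n-2$ clauses, whereas setting all variables FALSE satisfies all $3n-4$. This works because each inner vertex of a path has one earlier neighbor in either order. In Section 4 we find a substitute for the path when the orders are arbitrary.

## 3. THE MAIN LEMMA

We begin with a single run. Number the literals of each clause backward: $C=(\ell_1\vee\dots\vee\ell_L)$, where $\ell_L$ is assigned first and $\ell_1$ last. If the run satisfies $C$, let $s=s(C)$ be the largest index of a true literal. If $C$ is killed, let $s=1$.

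Like the analyses in [3, 5], the next lemma adds up the comparisons made by the algorithm. Here every variable is allowed its own multiplier.

**LEMMA 3.1.** *Let $q$ map literals to $[0,1]$, with $q(\ell)+q(\bar\ell)=1$ for all $\ell$. Then $J(\phi,\pi)\ge\sum_C\mathrm{wt}(C)\,h(C)$, where*

$$h(C)=1-2^{1-s}+\sum_{j=s}^{L}2^{1-j}q(\ell_j).\tag{1}$$

*Proof.* When the run makes a literal $\ell$ true, we have $M(\ell)\ge M(\bar\ell)$. Multiplying by $2q(\bar\ell)=2(1-q(\ell))\ge0$ gives

$$2(1-q(\ell))M(\ell)-2q(\bar\ell)M(\bar\ell)\ge0.$$

Add these inequalities over all iterations and collect the terms of each clause. If $C$ is open when $\ell_j$ is about to be assigned, its measure is $\mathrm{wt}(C)2^{-j}$. A satisfied clause therefore contributes $\mathrm{wt}(C)$ times

$$2^{1-s}(1-q(\ell_s))-\sum_{j>s}2^{1-j}q(\ell_j)=1-h(C).$$

A killed clause contributes $\mathrm{wt}(C)$ times $-\sum_j2^{1-j}q(\ell_j)=-h(C)$. The sum is thus $J(\phi,\pi)-\sum_C\mathrm{wt}(C)h(C)$, and it is nonnegative. ∎

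For several runs, we choose the multipliers first and let them determine the orders.

**DEFINITION.** A *$\beta$-table* is an $n\times N$ array $(b_{v,i})$ with entries in $[0,1/2]$ such that

$$\frac1N\sum_{i=1}^Nb_{v,i}=\beta\quad\text{for all }v,\qquad\frac1N\sum_{i=1}^N\max(b_{v,i},b_{w,i})\ge1-2\beta\quad\text{for all }v\ne w.\tag{2}$$

Its *$i$th order* $\pi_i$ lists the variables $x_v$ by nondecreasing $b_{v,i}$, with ties arranged arbitrarily.

**LEMMA 3.2.** *If $\pi_1,\dots,\pi_N$ are the orders of a $\beta$-table, then every instance $\phi$ satisfies*

$$\frac1N\sum_{i=1}^NJ(\phi,\pi_i)\ \ge\ (1-2\beta)\,\mathrm{wt}_{\rm opt}(\phi)+\beta\,\mathrm{wt}_{\rm tot}(\phi)\ \ge\ (1-\beta)\,\mathrm{wt}_{\rm opt}(\phi).$$

*Proof.* Fix an optimal assignment $\tau$. Apply Lemma 3.1 to the $i$th run, with $q=b_{v,i}$ on the literal of $x_v$ that $\tau$ makes false and $q=1-b_{v,i}$ on the other literal. Denote the resulting value of (1) by $h_i(C)$. It suffices to show that the average of $h_i(C)$ over $i$ is always at least $\beta$, and is at least $1-\beta$ when $\tau$ satisfies $C$.

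Fix a clause $C$ of length $L$. In the $i$th run, let $a_j$ be the entry in column $i$ for the variable of $\ell_j$. The backward numbering gives $a_1\ge\dots\ge a_L$. Since $1-2^{1-s}=\sum_{j<s}2^{-j}$, we can rewrite (1) as

$$h_i(C)=\sum_{j=1}^L2^{1-j}a_j+\sum_{j=1}^L2^{1-j}(c_j-a_j),\tag{3}$$

where $c_j=1/2$ for $j<s$ and $c_j=q(\ell_j)$ for $j\ge s$. All entries of the table are at most 1/2, so every term of the second sum is nonnegative.

Put $T_m=a_1+\dots+a_m$. The first sum in (3) equals

$$\sum_{m=1}^{L-1}2^{-m}T_m+2^{1-L}T_L.$$

The average of $T_L$ over the runs is $L\beta$. For $m<L$, fix $m+1$ variables of $C$, the same ones for all runs, and single out two of them. Since $T_m$ is the sum of the $m$ largest entries, it is at least the larger entry of these two plus the entries of the other $m-1$. By (2), the average of $T_m$ is at least

$$(1-2\beta)+(m-1)\beta=m\beta+(1-3\beta).$$

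Hence the first sum in (3) has average at least

$$(2-2^{1-L})\beta+(1-2^{1-L})(1-3\beta)=1-\beta-2^{1-L}(1-2\beta).\tag{4}$$

This is at least $\beta$, because $L\ge1$ and $\beta\le1/2$.

Now suppose that $\tau$ satisfies $C$. Fix a literal of $C$ that is true under $\tau$, and let $x_v$ be its variable. Suppose this literal has index $j$ in the $i$th run. Its term in the second sum of (3) is $2^{1-j}(1-2b_{v,i})$ if $j\ge s$, and $2^{-j}(1-2b_{v,i})$ if $j<s\le L$. In both cases the term is at least $2^{1-L}(1-2b_{v,i})$, whose average is $2^{1-L}(1-2\beta)$. Adding this to (4) gives $1-\beta$. ∎

The table with all entries 1/3 gives the bound $(\mathrm{wt}_{\rm opt}+\mathrm{wt}_{\rm tot})/3$ of [3]. To obtain $\beta<1/3$, the rows must be moved apart. Indeed, if the rows $b_v$ have mean $\beta$, the second condition in (2) is equivalent to

$$\frac1{2N}\,\|b_v-b_w\|_1\ge1-3\beta.\tag{5}$$

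## 4. TIGHT BOUND FOR SEVERAL ORDERS

We first construct the substitute for the path. A *weighting* $\omega$ assigns numbers $\omega_{vw}\ge0$, with sum 1, to the unordered pairs of distinct indices in $\{1,\dots,n\}$. Given orders $\pi_i$, put

$$P_i(v)=\sum_{w:\ x_w\text{ precedes }x_v\text{ in }\pi_i}\omega_{vw},\qquad\|\omega_v\|=\Big(\sum_{w\ne v}\omega_{vw}^2\Big)^{1/2}.$$

For each $i$ we have $\sum_vP_i(v)=1$. We want a weighting for which little is lost when each $P_i(v)$ is replaced by its minimum over $i$. The tight bound uses only the case $K=1$, $\kappa=0$ of the following lemma.

**LEMMA 4.1.** *Let $\pi_1,\dots,\pi_N$ be any orders, $N\ge2$. Let $K$ be an integer with $1\le K<n$, let $\kappa\ge0$, and put $\gamma=(K/n)^{1/(N-1)}$. Then some weighting satisfies*

$$\sum_v\Big(\min_iP_i(v)-\kappa\|\omega_v\|\Big)\ \ge\ 1-2\gamma-\frac{2\kappa}{\sqrt K}.\tag{6}$$

*Proof.* Let $\Delta\subset\mathbb R^N$ be the simplex of probability vectors. For $y=(y_1,\dots,y_n)\in\Delta^n$, define

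$$F(\omega,y)=\sum_v\sum_iy_{v,i}P_i(v)-\kappa\sum_v\|\omega_v\|.$$

The left side of (6) is $\min_yF(\omega,y)$. The function $F$ is continuous, concave in $\omega$, and affine in $y$, and both domains are compact and convex. By the minimax theorem [13], $\max_\omega\min_yF=\min_y\max_\omega F$. It is therefore enough to fix $y$ and find a weighting for which $F(\omega,y)$ is at least the right side of (6).

We claim that there is a set $S$ of $K+1$ indices such that

$$\sum_i\min(y_{v,i},y_{w,i})\ge1-2\gamma\qquad\text{for all }v,w\in S.\tag{7}$$

This is trivial for $\gamma\ge1/2$, so let $\gamma<1/2$. The $n$ simplices $y_v+2\gamma\Delta$ all lie in $(1+2\gamma)\Delta$. Normalize $(N-1)$-dimensional volume so that $\Delta$ has volume 1. The volumes of the small simplices add up to

$$n(2\gamma)^{N-1}=K\,2^{N-1}>K(1+2\gamma)^{N-1}.$$

Thus some point lies in at least $K+1$ of them. Let $S$ consist of $K+1$ such indices. The common point has coordinate sum $1+2\gamma$, and it dominates each $y_v$, $v\in S$, coordinatewise. Hence $\sum_i\max(y_{v,i},y_{w,i})\le1+2\gamma$ for $v,w\in S$. The minima and maxima add up to 2, so (7) follows.

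Let $\omega$ be uniform on the pairs inside $S$. In the $i$th order, a pair $\{v,w\}$ is counted either in $P_i(v)$ or in $P_i(w)$. By (7), it contributes at least $(1-2\gamma)\omega_{vw}$ to the double sum in $F$. So the double sum is at least $1-2\gamma$. Finally,

$$\sum_v\|\omega_v\|=(K+1)\sqrt K\cdot\frac2{K(K+1)}=\frac2{\sqrt K}.\qquad∎$$

We can now prove the main theorem.

**THEOREM 4.2.** *Let $n,N\ge2$ and $\varepsilon=n^{-1/(N-1)}$. Then*

$$\frac23+\frac{\varepsilon}{144}\ \le\ \rho(n,N)\ \le\ \frac23+\frac{2\varepsilon}3.$$

*The upper bound holds even for satisfiable instances with at most two literals per clause. The lower bound holds even for the average of the $N$ runs.*

*Proof. Upper bound.* We may assume $\varepsilon\le1/2$, since otherwise the bound exceeds 1. Given the orders, take $\omega$ from Lemma 4.1 with $K=1$ and $\kappa=0$. Put $u_v=\min_iP_i(v)$, so that $\sum_vu_v\ge1-2\varepsilon$. Let $\phi$ consist of the following clauses, omitting those of weight zero:

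- $(x_v\vee\bar x_w)$ and $(\bar x_v\vee x_w)$, each of weight $\omega_{vw}$, for every pair $\{v,w\}$;
- $(\bar x_v)$, of weight $u_v$, for every $v$.

Setting all variables FALSE satisfies every clause, so $\mathrm{wt}_{\rm opt}(\phi)\ge3-2\varepsilon$.

We show by induction that every run sets all variables TRUE. Suppose the $i$th run has done so up to the turn of $x_v$. For a later variable $x_w$, the two clauses of the pair $\{v,w\}$ add equal amounts to $M(x_v)$ and $M(\bar x_v)$. For an earlier $x_w$, only $(x_v\vee\bar x_w)$ is open, and its measure is $\omega_{vw}/2$. Therefore

$$M(x_v)-M(\bar x_v)=\tfrac12\big(P_i(v)-u_v\big)\ge0,\tag{8}$$

and $x_v$ is set TRUE.

Each run thus satisfies weight exactly 2. The ratio is at most $2/(3-2\varepsilon)$, which is at most $2/3+2\varepsilon/3$ for $\varepsilon\le1/2$.

*Lower bound.* Put $d=N-1$ and

$$Q=\{z\in[-1,1]^d:\ |z_1+\dots+z_d|\le1\}.$$

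The sum of $d$ independent uniform variables on $[-1,1]$ has a symmetric unimodal density supported on $[-d,d]$. It therefore lies in $[-1,1]$ with probability at least $1/d$, and $Q$ has volume at least $2^d/d$.

An $\ell_1$-ball of radius $r=N\varepsilon/4$ in $\mathbb R^d$ has volume

$$\frac{(2r)^d}{d!}\le\frac{2^d}{n}\Big(\frac e4\Big)^d\le\frac{2^d}{nd}.$$

Here we used $d!\ge((d+1)/e)^d$, $\varepsilon^d=1/n$, and $d^{1/d}\le e^{1/e}<4/e$. So fewer than $n$ such balls cannot cover $Q$. We may therefore choose $n$ points of $Q$, one after another, at pairwise $\ell_1$-distance at least $r$.

Append to each point the coordinate that makes its sum zero. This gives vectors $z^{(1)},\dots,z^{(n)}\in[-1,1]^N$, each with sum zero, at pairwise distance at least $N\varepsilon/4$. Set

$$\beta=\frac13-\frac{\varepsilon}{144},\qquad b_{v,i}=\beta+\frac{z^{(v)}_i}6.$$

The entries lie in $[0,1/2]$ and every row has mean $\beta$. Moreover, $\|b_v-b_w\|_1/(2N)\ge\varepsilon/48=1-3\beta$ for $v\ne w$. By (5) this is a $\beta$-table, and Lemma 3.2 gives the ratio $1-\beta=2/3+\varepsilon/144$. ∎

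The bounds on the ratio do not depend on how ties are broken. Lemma 3.1 never uses the tie rule. In the bad instance, increase every $\omega_{vw}$ and every $u_v$ by $\eta>0$, and add the clauses $(x_v)$ with weight $2\eta$. The comparison in (8) becomes strict, and the ratio tends to its former value as $\eta\to0$.

After this change, the list of clauses is the same for every family of orders; only the weights differ. Hence the upper bound also applies to any deterministic procedure that chooses each order after inspecting the *unweighted* clauses and the assignments found by earlier runs. To see this, simulate the procedure on that list, answer every run with the all-TRUE assignment, and choose the weights for the $N$ orders it produces. The actual execution then agrees with the simulation.

When $N$ is large compared with $\log n$, a table with entries 0 and 1/2 gives a much better constant.

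**THEOREM 4.3.** *For all $n,N\ge2$,*

$$\rho(n,N)\ \ge\ \frac{\sqrt2}2-\frac14\sqrt{\frac{\ln n}N}-\frac1{2N},$$

*and the bound holds even for the average of the $N$ runs.*

*Proof.* Put $\lambda=\sqrt{(\ln n)/N}$. If $\lambda>1/2$, the bound is below 2/3 and follows from Theorem 4.2. Otherwise let $m=\lceil(2-\sqrt2+\lambda/2)N\rceil\le N$ and $t=m/N$. The function $4x-x^2-2$ vanishes at $2-\sqrt2$ and has derivative at least 2 on $[0,1]$. Hence $4t-t^2-2\ge\lambda$.

Choose independent, uniformly random $m$-element sets $S_1,\dots,S_n\subseteq\{1,\dots,N\}$. For $v\ne w$, Hoeffding's inequality for sampling without replacement [6] gives

$$\Pr\big[\,|S_v\cap S_w|\ge(t^2+\lambda)N\,\big]\le e^{-2\lambda^2N^2/m}\le n^{-2}.$$

So the sets can be fixed with all intersections smaller than $(t^2+\lambda)N$. Let $b_{v,i}=1/2$ for $i\in S_v$, and $b_{v,i}=0$ otherwise. The rows have mean $\beta=t/2$, and

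$$\frac1N\sum_i\max(b_{v,i},b_{w,i})=\frac{|S_v\cup S_w|}{2N}\ge\frac{2t-t^2-\lambda}2\ge1-t=1-2\beta.$$

Lemma 3.2 now gives the ratio $1-t/2\ge\sqrt2/2-\lambda/4-1/(2N)$. ∎

**COROLLARY 4.4.** *Fix $\alpha$ with $2/3<\alpha<\sqrt2/2$. As $n\to\infty$, the least $N$ with $\rho(n,N)\ge\alpha$ is $\Theta(\log n)$. If a single order is generated from $n$ and $r$ fair random bits, the least $r$ that permits expected ratio at least $\alpha$ is $\log_2\log_2n\pm O(1)$.*

*Proof.* Theorem 4.2 forces $n^{-1/(N-1)}\ge(3\alpha-2)/2$, so $N=\Omega(\log n)$. By Theorem 4.3, every $N$ above a suitable constant multiple of $\log n$ suffices. For the second statement take $N=2^r$, and recall that the upper bound holds for the best run while the lower bound holds for the average. ∎

We next combine reordering with the other modification considered in [3]. Let $\phi$ be 2-satisfiable and let $0<p<1$. The *simple nonuniform distribution* with parameter $p$ sets the variables independently. Each literal that forms a unit clause of $\phi$ is true with probability $p$, and the remaining variables are uniform. A *run with parameters $(\pi,p)$* visits the variables in the order $\pi$ and gives each a value that maximizes the conditional expectation of the satisfied weight. The case $p=1/2$ is Johnson's Algorithm.

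Theorem 4.3 of [3] states that one such run cannot beat 2/3. We show that $o(\log n)$ of them cannot beat it by a constant.

**THEOREM 4.5.** *Let $n\ge2$ and $N\ge1$, and fix any parameters $(\pi_1,p_1),\dots,(\pi_N,p_N)$. There is a 2-satisfiable instance $\phi$ on $n$ variables, with at most two literals per clause, on which each of the $N$ runs satisfies weight at most*

$$\Big(\frac23+11\,n^{-1/(N+2)}\Big)\mathrm{wt}_{\rm opt}(\phi).$$

*Proof.* Put $\delta=n^{-1/(N+2)}$. We may assume $\delta<1/7$, since otherwise the claim is trivial. Let

$$\kappa=\tfrac32\sqrt{2\ln(2N)},\qquad K=\lceil\kappa^2/\delta^2\rceil\le2\kappa^2/\delta^2.$$

Then $(K/n)^{1/N}\le(9\ln(2N))^{1/N}\delta\le7\delta<1$, and in particular $K<n$. Let $\pi_{N+1}$ be the reverse of $\pi_1$. Lemma 4.1, applied to these $N+1$ orders, gives a weighting with

$$\sum_v\big(u_v-\kappa\|\omega_v\|\big)\ge1-16\delta,\qquad\text{where }u_v=\min_{i\le N+1}P_i(v).\tag{9}$$

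Put $D_v=\sum_{w\ne v}\omega_{vw}$. We have $\sum_vD_v=2$. Also $u_v\le D_v/2$, because $P_1(v)+P_{N+1}(v)=D_v$.

We first divide the variables into two classes so that their biases nearly cancel. For signs $\sigma_1,\dots,\sigma_n\in\{-1,1\}$ and $i\le N$, define

$$Z_{v,i}=\frac12\sum_{w\ne v}\omega_{vw}\sigma_w+(2p_i-1)\sum_{w:\ x_w\text{ follows }x_v\text{ in }\pi_i}\omega_{vw}\sigma_w,$$

$$e_v=\frac{D_v}2-u_v+\max_{i\le N}|Z_{v,i}|\ \ge\ 0.$$

We use a standard maximal inequality [2, Section 2.5]: if each of $N$ linear forms in independent uniform signs has a coefficient vector of Euclidean norm at most $a$, then the expected maximum of their absolute values is at most $a\sqrt{2\ln(2N)}$.

The coefficient of $\sigma_w$ in $Z_{v,i}$ has absolute value at most $\frac32\omega_{vw}$. For random signs, $\max_i|Z_{v,i}|$ therefore has expectation at most $\kappa\|\omega_v\|$. By (9), we can fix the signs so that $\sum_ve_v\le16\delta$. Negating all signs changes no $e_v$, so we may also assume that $\sum_{\sigma_v=1}D_v\ge1$.

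Let $\eta=\delta/(5n)$. The instance has three kinds of clauses.

- *Pair clauses.* If $\sigma_v=\sigma_w$, take $(x_v\vee\bar x_w)$ and $(\bar x_v\vee x_w)$, each of weight $\omega_{vw}$. If $\sigma_v=1$ and $\sigma_w=-1$, take $(\bar x_v\vee x_w)$ with weight $2\omega_{vw}$. Clauses of weight zero are omitted.

- *Unit clauses.* If $\sigma_v=1$, take $(x_v)$ with weight $D_v+\eta$. If $\sigma_v=-1$, take $(\bar x_v)$ with weight $\eta$.

- *Correcting clauses.* For each $v$, choose any $v'\ne v$ and take $(\bar x_v\vee x_{v'})$ and $(\bar x_v\vee\bar x_{v'})$, each of weight $e_v+2\eta$. The weight satisfied among these two clauses does not depend on $x_{v'}$.

Each variable occurs in exactly one unit clause. So the instance is 2-satisfiable, and the $i$th distribution makes $x_w$ true with probability $(1+\sigma_w(2p_i-1))/2$.

We claim that every run sets all variables FALSE. Suppose the $i$th run has done so up to the turn of $x_v$. Let $G$ be the conditional expected weight with $x_v=\text{TRUE}$ minus that with $x_v=\text{FALSE}$. Let $t_w$ be the current probability that $x_w$ is true. The pair clauses on $\{v,w\}$ contribute to $G$ the amount $\omega_{vw}$ times

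$$\begin{cases}2t_w-1&\text{if }\sigma_v=\sigma_w,\\ 2t_w-2&\text{if }\sigma_v=1,\ \sigma_w=-1,\\ 2t_w&\text{if }\sigma_v=-1,\ \sigma_w=1.\end{cases}$$

In all three cases this factor equals $(2t_w-1)+(\sigma_w-\sigma_v)/2$. Now $2t_w-1$ is $-1$ for an earlier variable and $\sigma_w(2p_i-1)$ for a later one. The pair clauses therefore contribute $-P_i(v)-\sigma_vD_v/2+Z_{v,i}$ in total. The unit clause contributes at most $(1+\sigma_v)D_v/2+\eta$, and the correcting clauses contribute $-e_v-2\eta$. Thus

$$G\le\frac{D_v}2-P_i(v)+Z_{v,i}-e_v-\eta<0,$$

which proves the claim.

The pair clauses have total weight 2. Hence every run satisfies weight at most

$$2+n\eta+2\sum_v(e_v+2\eta)\le2+33\delta.$$

Setting all variables TRUE satisfies all pair clauses and all positive unit clauses, so $\mathrm{wt}_{\rm opt}(\phi)\ge3$. The theorem follows. ∎

We end with two remarks.

Theorem 4.2 determines the gain over 2/3 only up to a constant factor, and the leading constant remains open even for $N=2$. The good orders come from packing and probabilistic arguments, and we have not addressed the time needed to find them. They depend only on $n$ and $N$, and a proposed table can be checked against (2) with $O(n^2N)$ arithmetic operations.

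The negative results concern Johnson's rule and its simple nonuniform variants, with orders chosen without knowledge of the weights. Some such restriction is necessary, since the deterministic algorithm of [12] reaches 3/4 in two passes by computing its distribution from the weights. It would be interesting to know whether the exponent $1/(N+2)$ in Theorem 4.5 can be replaced by $1/(N-1)$. If so, simple nonuniform distributions would not even increase the order of magnitude of the gain.

## APPENDIX

A single run of Johnson's Algorithm satisfies at least 1/2 of the total weight of any instance [7]. The fraction rises to 3/5 for 2-satisfiable instances and to 2/3 for satisfiable instances [3]. We use Lemma 3.1 to show that these are the first two terms and the limit of the sequence

$$\alpha_k=\frac{2^k-1}{3\cdot2^{k-1}-1}:\qquad\frac12,\ \frac35,\ \frac7{11},\ \frac{15}{23},\ \dots$$

Ranking literals by how many clauses are needed to force them is a familiar device for locally satisfiable formulas; see Král' [9]. There it serves to design an assignment. Here the algorithm is unchanged, and the ranks appear only in the multipliers.

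**THEOREM A.1.** *For every $k\ge1$, every $k$-satisfiable instance $\phi$, and every order $\pi$, we have $J(\phi,\pi)\ge\alpha_k\,\mathrm{wt}_{\rm tot}(\phi)$. For every $k$, equality holds for some such $\phi$ and $\pi$.*

*Proof.* Put $\theta=1-\alpha_k=1/(3-2^{1-k})$. Then $\theta\le1/2$ and $2\theta(1-2^{-k})=1-\theta$. Number the literals of each clause as in Section 3.

We define ranks $r(x)\in\{1,2,\dots,\infty\}$ in the order $\pi$. For a given clause, write $r_j$ for the rank of the variable of $\ell_j$. A clause *supports* $x$ if $\ell_1$ is a literal of $x$ and is the only literal of the clause that the run makes true. Let $r(x)$ be the minimum of $1+r_2+\dots+r_L$ over the clauses that support $x$, and let $r(x)=\infty$ if there are none.

By induction, if $r(x)$ is finite, then some set of at most $r(x)$ clauses implies the value that the run gave to $x$. A killed clause, together with such sets for its variables, is unsatisfiable. Since $\phi$ is $k$-satisfiable, every killed clause has $r_1+\dots+r_L\ge k$.

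With the convention $2^{-\infty}=0$, any sequence $a_1,\dots,a_m\in\{1,2,\dots,\infty\}$ satisfies

$$\sum_{j=1}^m2^{1-j}(1-2^{-a_j})\ \ge\ \sum_{j=1}^m2^{-(a_1+\dots+a_{j-1})}(1-2^{-a_j})=1-2^{-(a_1+\dots+a_m)}.\tag{10}$$

Apply Lemma 3.1 with $q=2\theta(1-2^{-r(x)})$ on the literal of $x$ that the run makes false. It suffices to show that $h(C)\ge1-\theta$ for every clause $C$.

*Case 1.* The clause is killed. By (10), $h(C)\ge2\theta(1-2^{-k})=1-\theta$.

*Case 2.* The clause is satisfied and $s\ge2$. Then $h(C)\ge1-2^{1-s}q(\bar\ell_s)\ge1-\theta$.

*Case 3.* The clause is satisfied and $s=1$. Put $R=r_2+\dots+r_L$. The clause supports the variable of $\ell_1$, so $r_1\le1+R$. Applying (10) to $r_2,\dots,r_L$ gives

$$h(C)\ge1-2\theta(1-2^{-1-R})+\theta(1-2^{-R})=1-\theta.$$

This proves the inequality. For equality, take

- $(x_1)$ with weight 1;
- $(\bar x_{t-1}\vee x_t)$ with weight $2^{t-1}$, for $2\le t\le k$;
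- $(\bar x_k)$ with weight $2^{k-1}$.

Deleting any one of these $k+1$ clauses leaves a satisfiable set, so the instance is $k$-satisfiable. In the order $x_1,\dots,x_k$, every comparison is a tie and all variables are set TRUE. The run satisfies weight $2^k-1$ out of a total of $3\cdot2^{k-1}-1$. ∎

## REFERENCES

1. M. Arsenis, O. Drosis, and R. Kleinberg, Constrained-order prophet inequalities, *in* "Proc. 32nd ACM–SIAM Symposium on Discrete Algorithms, 2021"; arXiv:2010.09705.
2. S. Boucheron, G. Lugosi, and P. Massart, "Concentration Inequalities," Oxford Univ. Press, 2013.
3. J. Chen, D. K. Friesen, and H. Zheng, Tight bound on Johnson's algorithm for maximum satisfiability, *J. Comput. System Sci.* **58** (1999), 622–640.
4. K. P. Costello, A. Shapira, and P. Tetali, On randomizing two derandomized greedy algorithms, *J. Combinatorics* **1** (2010), 265–283.
5. L. Engebretsen, Simplified tight analysis of Johnson's algorithm, *Inform. Process. Lett.* **92** (2004), 207–210.
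6. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
7. D. S. Johnson, Approximation algorithms for combinatorial problems, *J. Comput. System Sci.* **9** (1974), 256–278.
8. T. Kesselheim, R. Kleinberg, and R. Niazadeh, Secretary problems with non-uniform arrival order, *in* "Proc. 47th ACM Symposium on Theory of Computing, 2015"; arXiv:1502.02155.
9. D. Král', Locally satisfiable formulas, *in* "Proc. 15th ACM–SIAM Symposium on Discrete Algorithms, 2004."
10. N. Pena and A. Borodin, Parallel (and other) extensions of the deterministic online model for bipartite matching and max-sat, arXiv:1608.03182.
11. M. Poloczek and G. Schnitger, Randomized variants of Johnson's algorithm for MAX SAT, *in* "Proc. 22nd ACM–SIAM Symposium on Discrete Algorithms, 2011," pp. 656–663.
12. M. Poloczek, G. Schnitger, D. P. Williamson, and A. van Zuylen, Greedy algorithms for the maximum satisfiability problem: Simple algorithms and inapproximability bounds, *SIAM J. Comput.* **46** (2017), 1029–1061.
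13. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
14. M. Yannakakis, On the approximation of maximum satisfiability, *J. Algorithms* **17** (1994), 475–502.
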